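\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\na}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ideal}{\mathrm{ideal}}

\title{A short proof that annealed non-reversible jump algorithms converge to the ideal sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible jump algorithms sample from posterior distributions over nested models. \citet{GD} show that, when model switches are proposed through an annealing path of length $T$, the chain converges weakly as $T\to\infty$ to an ideal chain that draws parameters from their exact conditional distributions. We give a short proof of this theorem by reading the path backwards. Consistency of the acceptance ratio forces the path to be close to a reversed path that starts exactly at the desired distribution, and only a fixed number of steps of the reversed path need to be examined. The argument gives convergence in total variation over any finite number of iterations. It also removes one of the three original assumptions and replaces uniform ergodicity by ordinary ergodicity.
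\end{abstract}

\section{Introduction}\label{sec_intro}

The reversible jump (RJ) algorithm of \citet{Green} is a standard tool for sampling jointly a model indicator $k$ and the parameters of model $k$ from a posterior distribution $\pi$. For nested models, \citet{GD} attach a direction $\nu\in\{-1,1\}$ to $k$, following the lifting idea of \citet{CLP} and \citet{DHN}. The resulting non-reversible jump (NRJ) algorithm proposes model $k+\nu$ and turns around only after a rejection. Noise in the acceptance ratio causes needless turns. To reduce it, one can bridge the two models by an annealing path of length $T$, as proposed by \citet{KA}. Theorem~1 of \citet{GD} justifies this: as $T\to\infty$, the annealed NRJ converges weakly to an \textit{ideal} NRJ whose acceptance ratio has no noise. A convergence of the same kind is discussed for informed RJ by \citet{Gagnon}.

The only proof of this theorem that we know of is the original one. It uses a criterion of \citet{Karr}, which requires the transition operators to converge uniformly on compact sets. It follows the annealing path forwards and compares its last kernels with a fixed, uniformly ergodic one. The delicate point is that these kernels act on a state whose distribution is unknown. \citet{PCB} have recently obtained precise control of the forward path, but under drift, minorisation and Lipschitz conditions along the whole bridge, which the theorem does not assume.

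Our aim is to avoid the forward analysis altogether. The noise in the acceptance ratio is the likelihood ratio between a reversed path and the forward path. The theorem assumes that this noise tends to 1, so the two paths merge in total variation. For the reversed path, the last kernels come first and the starting distribution is known exactly. Dominated convergence and a telescoping inequality then finish the proof.

The ingredients are classical. The likelihood ratio identity underlies annealed importance sampling \citep{Jarzynski,Crooks,Neal} and the method of \citet{KA}. \citet{GAR} use it to bound the divergence between the endpoint of the path and its target, which is the closest precedent for our argument. Telescoping comparisons between a noisy chain and an ideal one are familiar from pseudo-marginal methods \citep{AR}. Freezing a block of slowly varying kernels is done in adaptive Markov chain Monte Carlo \citep{RR07} and in the original proof. What we add is to freeze the kernels \emph{after} reversing the path. This shows, with no uniform estimate, that the endpoint also forgets the starting point.

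Section~\ref{sec_samplers} defines the two samplers. Section~\ref{sec_conv} states the theorem and the result on annealing paths behind it. Section~\ref{sec_discussion} discusses the hypotheses. Complete proofs are in Section~\ref{sec_proofs}; they rely on none of the works cited above.

\section{Ideal and annealed non-reversible jump algorithms}\label{sec_samplers}

\subsection{The ideal sampler}

Let $\pi$ be a probability density on $\bigcup_{k\in\mathcal K}\{k\}\times\re^{d_k}$, where $\mathcal K$ is the set of integers with marginal probability $\pi(k)>0$. Both samplers have states $(k,\mathbf x,\nu)$, and we write $\Pi:=\pi\otimes\mathcal U\{-1,1\}$.

At each iteration, with probability $\tau$, the parameter $\mathbf x$ is updated by a kernel that leaves $\pi(\,\cdot\mid k)$ invariant and is the same for both samplers. Otherwise a switch to model $k':=k+\nu$ is attempted, with a proposed parameter $\mathbf y$. The next state is $(k',\mathbf y,\nu)$ if the switch is accepted and $(k,\mathbf x,-\nu)$ if it is not. Switches to $k'\notin\mathcal K$ are always rejected.

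The ideal sampler draws $\mathbf y\sim\pi(\,\cdot\mid k')$ and accepts with probability $1\wedge\pi(k')/\pi(k)$. We denote its chain by $\{S_\ideal(m):m\in\na\}$ and its kernel by $P_\ideal$.

\subsection{The annealed sampler}\label{sec_annealed}

We now describe Algorithm~2 of \citet{GD} in the setting of their Section~3.3. Fix $k$ and $k'=k+\nu$ in $\mathcal K$. The objects below depend on $(k,\nu)$, which we omit from the notation.

A switch uses auxiliary variables $\mathbf u,\mathbf u'$ with densities $q_{k\mapsto k'},q_{k'\mapsto k}$, and a diffeomorphism $(\mathbf x,\mathbf u)\mapsto z:=(\mathbf y,\mathbf u')$ with Jacobian determinant $J$. Both $\mathbf x$ and $\mathbf y$ are thus functions of $z$. The two ends of the bridge are the probability densities
\[
 \mu_0(z):=\pi(\mathbf x\mid k)\,q_{k\mapsto k'}(\mathbf u)\,|J(\mathbf x,\mathbf u)|^{-1},
 \qquad
 \mu_1(z):=\pi(\mathbf y\mid k')\,q_{k'\mapsto k}(\mathbf u').
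\]
We use the same symbol for a density and its distribution. The ends are joined by
\[
 \rho_t:=\mu_0^{1-\gamma_t}\mu_1^{\gamma_t},\qquad t=0,\ldots,T,
\]
where $\gamma_0=0$, $\gamma_T=1$, $\gamma_t\in[0,1]$ and $0^0:=1$. \citet{GD} run the algorithm with $\gamma_t=t/T$, and their convergence analysis takes $\rho_t$ to approach $\mu_1$ as $t/T\to1$. We cover this setting by requiring throughout only that
\begin{equation}\label{eqn_schedule}
 \gamma_{T-j}\longrightarrow1\quad\text{as }T\to\infty,\text{ for each fixed }j.
\end{equation}
Some such condition on the schedule is necessary (Section~\ref{sec_schedule}).

Let $q(z,z')$ be a proposal density that depends on neither $t$ nor $T$. Let $M_t$ be the Metropolis--Hastings kernel with proposal $q$ and acceptance probability
\[
 a_t(z,z'):=1\wedge\frac{\rho_t(z')\,q(z',z)}{\rho_t(z)\,q(z,z')},
\]
taken to be 1 if the denominator vanishes. We write $M$ and $a$ for the kernel and the acceptance probability with target $\rho_T=\mu_1$.

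Given $\mathbf x$, the sampler draws $\mathbf u\sim q_{k\mapsto k'}$ and lets $Z_0$ be the image of $(\mathbf x,\mathbf u)$. It then draws $Z_t\sim M_t(Z_{t-1},\cdot\,)$ for $t=1,\ldots,T-1$. It proposes the $\mathbf y$-component of $Z_{T-1}$ and accepts with probability $1\wedge r_T$, where
\begin{equation}\label{eqn_weight}
 r_T:=\frac{\pi(k')}{\pi(k)}\,W_T,
 \qquad
 W_T:=\prod_{t=0}^{T-1}\frac{\rho_{t+1}(Z_t)}{\rho_t(Z_t)}.
\end{equation}
Almost surely, a denominator vanishes only if the preceding numerator does, and then $W_T:=0$. The ratio $r_T$ is called $r_{\mathrm{NRJ2}}$ in \citet{GD}. We denote the resulting chain by $\{S_T(m):m\in\na\}$ and its kernel by $P_T$.

\section{Convergence towards the ideal sampler}\label{sec_conv}

\subsection{Assumptions and main result}

We write $\law(\cdot)$ for the law of a random variable and $\|\eta-\eta'\|:=\sup_A\{\eta(A)-\eta'(A)\}$ for the total variation distance between probability measures. Both assumptions below are made for every $(k,\nu)$ with $k,k+\nu\in\mathcal K$. The first is Assumption~1 of \citet{GD}.

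\begin{Assumption}\label{ass_weight}
Whatever the current parameter $\mathbf x$, we have $r_T\to\pi(k')/\pi(k)$ in distribution as $T\to\infty$.
\end{Assumption}

Their Assumption~2 is that $M$ is uniformly ergodic, so that $\sup_z\|M^m(z,\cdot\,)-\mu_1\|\to0$. We need this only on average.

\begin{Assumption}\label{ass_ergodic}
As $m\to\infty$, $\;\beta_m:=\int\|M^m(z,\cdot\,)-\mu_1\|\,\mu_1(dz)\to0$.
\end{Assumption}

Their Assumption~3 is that $q(z,z')$ and $q(z',z)/q(z,z')$ are bounded. We do not need it. The following statement therefore contains their Theorem~1.

\begin{Theorem}[Convergence of annealed NRJ]\label{thm_main}
Let Assumptions~\ref{ass_weight} and~\ref{ass_ergodic} hold, and start both chains from $\Pi$. Then, for every $n$,
\[
 \big\|\law\big(S_T(0),\ldots,S_T(n)\big)-\law\big(S_\ideal(0),\ldots,S_\ideal(n)\big)\big\|\longrightarrow0
 \quad\text{as }T\to\infty.
\]
In particular, $\{S_T(m):m\in\na\}$ converges weakly to $\{S_\ideal(m):m\in\na\}$.
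\end{Theorem}

\subsection{The two ends of the annealing path}

In an ideal switch, the current and proposed parameters are independent draws from $\pi(\,\cdot\mid k)$ and $\pi(\,\cdot\mid k')$. The substance of the theorem is that annealing reproduces this in the limit.

\begin{Proposition}[Asymptotic independence]\label{prop_ends}
Let Assumptions~\ref{ass_weight} and~\ref{ass_ergodic} hold, and let $\mathbf x\sim\pi(\,\cdot\mid k)$, so that $Z_0\sim\mu_0$. Then $\|\law(Z_0,Z_{T-1})-\mu_0\otimes\mu_1\|\to0$ as $T\to\infty$.
\end{Proposition}

To see why reversing the path helps, note that $M_t$ need not be uniformly close to $M$, even if $M$ is uniformly ergodic and $q$ is constant. On $(0,1)$, take $\mu_1\equiv q\equiv1$ and $\mu_0(z)\propto z^{-1/2}$. Then $a_t(z,z')=1\wedge(z/z')^{(1-\gamma_t)/2}$, and letting $z\to0$ gives $\sup_z\|M_t(z,\cdot\,)-M(z,\cdot\,)\|=1$ whenever $\gamma_t<1$. For a path started from $\mu_1$, only the average of this distance under $\mu_1$ matters, and that average tends to 0 as $\gamma_t\to1$.

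\section{Discussion}\label{sec_discussion}

We close with two comments on the hypotheses. Neither is used in the proofs.

\subsection{What the weaker assumptions allow}

Assumption~\ref{ass_ergodic} holds whenever $M$ is $\phi$-irreducible and aperiodic, because its integrand then tends to 0 for $\mu_1$-almost every $z$ \citep[Theorem~4]{RR04}. This covers Gaussian random walk proposals for any positive density $\mu_1$.

By contrast, the original Assumptions~2 and~3 together force $\{\mu_1>0\}$ to have finite Lebesgue measure; compare the failure of uniform ergodicity for random walk proposals in \citet{MT}. Indeed, if $q(z',z)\le Cq(z,z')$ for all $z,z'$, then $\int M(z,A)\,dz\le(1+C)|A|$ for every $A$, and so $\int M^m(z,A)\,dz\le(1+C)^m|A|$. Uniform ergodicity provides $m$ and a bounded $A$ with $M^m(\,\cdot\,,A)\ge1/2$ on $\{\mu_1>0\}$, and the claim follows.

\subsection{The role of the schedule}\label{sec_schedule}

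Condition~\eqref{eqn_schedule} cannot simply be dropped, even under the three original assumptions. Let $p$ equal $1/3$ on $(-1,0)$ and $2/3$ on $(0,1)$. Take two equally likely models, with densities $p(x)$ and $p(-x)\ind\{0<u<1\}$, and move from the first to the second by appending a uniform $u$. Let $q$ propose $(x',u')$ uniformly on the half of $(-1,1)\times(0,1)$ where $xx'<0$. This proposal is symmetric and bounded. In both directions $M$ is uniformly ergodic, since $M^2(z,\cdot\,)$ is at least half the uniform distribution on the heavier half.

For even $T$, set $\gamma_t=1/2$ for $0<t<T$. These $\rho_t$ are constant, so each step changes the sign of $x$, which inverts $\mu_1/\mu_0$. The number of steps is odd, and hence $W_T=1$. For odd $T\ge3$, we again get $W_T=1$ after resetting $\gamma_1=0$ (and $\gamma_{T-1}=1$ for the opposite switch). Assumption~\ref{ass_weight} thus holds. Yet for even $T$ every accepted switch changes the sign of $x$, whereas an ideal switch keeps it with probability $4/9$. Weak convergence therefore fails if $\tau<1$.

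\section{Supplementary material: proofs}\label{sec_proofs}

For a probability measure $\mu$ and Markov kernels $Q,Q'$, set
\[
 d_\mu(Q,Q'):=\int\|Q(z,\cdot\,)-Q'(z,\cdot\,)\|\,\mu(dz).
\]
This is also the total variation distance between the joint laws $\mu(dz)Q(z,dz')$ and $\mu(dz)Q'(z,dz')$. Recall that applying the same map or kernel to two laws cannot increase their distance. Both proofs use the telescoping inequality of Lemma~\ref{lemma_telescope}, given at the end.

\begin{proof}[Proof of Proposition~\ref{prop_ends}]
\textbf{1. Reversing the path.} Let $F$ be the law of $(Z_0,\ldots,Z_{T-1})$. Let $B$ be the law obtained by drawing $Z_{T-1}\sim\mu_1$ and then $Z_{t-1}\sim M_t(Z_t,\cdot\,)$ for $t=T-1,\ldots,1$. Detailed balance for $M_1,\ldots,M_{T-1}$, applied in turn, gives
\[
 dz_0\prod_{t=1}^{T-1}\rho_t(z_{t-1})\,M_t(z_{t-1},dz_t)
 =dz_{T-1}\prod_{t=1}^{T-1}\rho_t(z_t)\,M_t(z_t,dz_{t-1}).
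\]
Let $D$ be the set of paths on which no denominator in \eqref{eqn_weight} vanishes. Restricting to $D$ and multiplying by $\mu_1(z_{T-1})/\prod_{t=1}^{T-1}\rho_t(z_t)$ yields $W_T\,dF=\ind_D\,dB$. Hence $F(A)-B(A)\le\int_A(1-W_T)\,dF$ for every $A$, and so
\begin{equation}\label{eqn_merge}
 \|F-B\|\le\delta_T:=\E_F\big[(1-W_T)_+\big]\longrightarrow0.
\end{equation}
The limit holds because, by Assumption~\ref{ass_weight}, $W_T\to1$ in probability given $\mathbf x$, and therefore also under $F$.

We also record that $\mu_0>0$ holds $\mu_1$-almost everywhere. (This is automatic if $\mu_0$ is positive.) Let $s$ be the last index with $\gamma_s<1$. On $D$ we have $\mu_0(Z_s)>0$. Under $B$ we have $Z_s\sim\mu_1$, since $M_t=M$ for $t>s$. Thus $\mu_1(\{\mu_0>0\})\ge B(D)=\E_F[W_T]\ge1-\delta_T\to1$.

\medskip\noindent
\textbf{2. The first steps of the reversed path.} Fix $j\ge1$. By \eqref{eqn_schedule} and the last observation, $\rho_{T-j}\to\mu_1$ Lebesgue-almost everywhere. So $a_{T-j}\to a$ almost everywhere on $\{\mu_1(z)q(z,z')>0\}$. Since $M_{T-j}$ and $M$ share the proposal $q$, dominated convergence gives
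\begin{equation}\label{eqn_kernels}
 d_{\mu_1}(M_{T-j},M)\le\iint|a_{T-j}(z,z')-a(z,z')|\,\mu_1(z)\,q(z,z')\,dz\,dz'\longrightarrow0.
\end{equation}

Now fix $m$ and let $T>m$. By Lemma~\ref{lemma_telescope} and the definition of $\beta_m$, the law of $(Z_{T-1-m},Z_{T-1})$ under $B$ is within
\[
 \epsilon_{T,m}:=\sum_{j=1}^m d_{\mu_1}(M_{T-j},M)+\beta_m
\]
of $\mu_1\otimes\mu_1$. The remaining backward steps act on the first coordinate only. So the law of $(Z_0,Z_{T-1})$ under $B$ is within $\epsilon_{T,m}$ of $\eta\otimes\mu_1$, where $\eta:=\mu_1M_{T-1-m}\cdots M_1$. By \eqref{eqn_merge}, its law under $F$ is within $\delta_T+\epsilon_{T,m}$ of $\eta\otimes\mu_1$. Comparing first marginals gives $\|\mu_0-\eta\|\le\delta_T+\epsilon_{T,m}$. Therefore, under $F$,
\[
 \|\law(Z_0,Z_{T-1})-\mu_0\otimes\mu_1\|\le2(\delta_T+\epsilon_{T,m}).
\]
By \eqref{eqn_merge} and \eqref{eqn_kernels}, the right-hand side tends to $2\beta_m$ as $T\to\infty$. This is arbitrarily small by Assumption~\ref{ass_ergodic}.
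\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
\textbf{1. One iteration.} Consider a switch attempted from $(k,\mathbf x,\nu)$ with $\mathbf x\sim\pi(\,\cdot\mid k)$. Let $\Delta_T(k,\nu)\le1$ be the total variation distance between the laws of the pair (current state, next state) under the two samplers. It is zero if $k+\nu\notin\mathcal K$.

Otherwise, put $c:=\pi(k+\nu)/\pi(k)$ and let $V\sim\mathcal U(0,1)$ be independent of everything else. For the annealed sampler, the pair is a function of $(Z_0,Z_{T-1},\ind\{V\le cW_T\})$. For the ideal sampler, it is the same function of $(Z,Z',\ind\{V\le c\})$ with $(Z,Z')\sim\mu_0\otimes\mu_1$. Replacing first the indicator and then the endpoints, we obtain
\[
 \Delta_T(k,\nu)\le\E\big|(1\wedge cW_T)-(1\wedge c)\big|+\|\law(Z_0,Z_{T-1})-\mu_0\otimes\mu_1\|\longrightarrow0
\]
by Assumption~\ref{ass_weight} and Proposition~\ref{prop_ends}. The parameter updates of the two samplers coincide, so by dominated convergence
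\[
 d_\Pi(P_T,P_\ideal)\le\sum_{k,\nu}\frac{\pi(k)}2\,\Delta_T(k,\nu)\longrightarrow0.
\]

\medskip\noindent
\textbf{2. Several iterations.} The kernel $P_\ideal$ leaves $\Pi$ invariant. For parameter updates this holds by definition. An ideal switch started from $\Pi$ reaches $(k,\nu)$ either by an acceptance from $(k-\nu,\nu)$, with probability $b:=\frac12\{\pi(k-\nu)\wedge\pi(k)\}$, or by a rejection from $(k,-\nu)$, with probability $\frac12\pi(k)-b$. These sum to $\frac12\pi(k)$, and in both cases the parameter has law $\pi(\,\cdot\mid k)$.

Lemma~\ref{lemma_telescope} now bounds the distance in the theorem by $n\,d_\Pi(P_T,P_\ideal)$, which tends to 0. Weak convergence follows, since on a countable product of Polish spaces it is equivalent to weak convergence of the finite-dimensional distributions.
\end{proof}

\begin{Lemma}\label{lemma_telescope}
Let the kernel $Q$ leave $\mu$ invariant. Start two chains from $\mu$ and run them for $n$ steps, one with kernels $Q_1,\ldots,Q_n$ and the other with $Q$ at every step. The laws of their trajectories are within $\sum_{j=1}^n d_\mu(Q_j,Q)$ in total variation.
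\end{Lemma}

\begin{proof}
Let $L_j$ be the law of the trajectory that uses $Q$ for the first $j$ steps and $Q_{j+1},\ldots,Q_n$ afterwards. The constructions of $L_{j-1}$ and $L_j$ differ only at step $j$, which starts from a state with law $\mu Q^{j-1}=\mu$. Hence $\|L_{j-1}-L_j\|\le d_\mu(Q_j,Q)$. Summing over $j$ bounds $\|L_0-L_n\|$.
\end{proof}

\end{document}
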